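\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\Exp}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\Poi}{\operatorname{Poi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Shape constraints with small witnesses can be tested\\ with sublinearly many observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shape constraint has witness size $r$ if, whenever it is incompatible with a set of bounds on individual probabilities, it is incompatible with at most $r$ of them. Examples are monotonicity on any partial order ($r=2$), unimodality with unknown mode on any tree ($r=3$), and quasi-concavity or log-concavity on any set of points in $\mathbb R^d$ ($r=d+2$). We prove that every such constraint on $N$ points, convex or not, can be tested against all distributions at distance more than $\eps$ with $O_r(\eps^{-4}N/(\log N)^{2^{-r}})$ observations. For fixed $r$ and $\eps$ this is optimal up to the power of the logarithm. One e-process achieves this rate without knowing $N$ or $\eps$, whereas products of one-observation e-values can need $\Omega(N)$ observations. We then show that the distance to monotonicity on any partial order can be estimated from $o(N)$ observations.
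\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

A level-$\alpha$ sequential test of power one for a null class $\cP$ is a rejection time $\tau$, computed from i.i.d.\ observations, such that
\begin{equation}
\Pr_P(\tau<\infty)\le\alpha\quad\text{for all }P\in\cP,
\qquad
\Pr_Q(\tau<\infty)=1\quad\text{for all }Q\notin\cP .
\end{equation}
The usual choice of $\tau$ is the first time an \emph{e-process} reaches $1/\alpha$. An e-process is a nonnegative process whose null expectation is at most one at every stopping time.

\citet{WR} build such tests for monotonicity and unimodality on the integers. They start from the fact that a failure of monotonicity is \emph{witnessed} by two probabilities. They bet on each witness with one-observation e-values and then mix over the witnesses. The existence of power-one tests, and the best growth rate against a fixed alternative, have since been characterized for general nulls \citep{RR,Ramdas,DS}.

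These results do not say what witnesses are worth on a large domain. On $N$ points, any null can be tested by learning the whole distribution, which takes order $N$ observations. Do small witnesses allow one to reject sooner? There is a clear obstacle. After $o(N)$ observations most points are unseen, so a typical witness cannot be checked. Only averages over many witnesses can be estimated. But there may be order $N^r$ witnesses of size $r$, of which only order $N$ are violated.

We show that this obstacle can always be overcome. Our main results are the following.
\begin{itemize}
\item \underline{(sublinear tests)} Every null of witness size $r$ on $N$ points can be tested against all distributions at $\ell_1$ distance more than $\eps$ with
\begin{equation}\label{eq:rate}
O_r\bigg(\frac{N}{\eps^4(\log N)^{2^{-r}}}\bigg)
\end{equation}
observations (Theorem~\ref{thm:test}). We assume no convexity, symmetry, sparsity or entropy bound. On a countable domain, one power-one e-process adapts to $N$ and $\eps$ (Theorem~\ref{thm:eprocess}).
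\item \underline{(sublinear estimation)} On every partial order with $N$ points, the distance from an unknown distribution to the class of monotone distributions can be estimated to any fixed accuracy from $o(N)$ observations (Theorem~\ref{thm:estimate}).
\end{itemize}
A known lower bound of $\Omega(N/\log N)$ applies when $r=2$, so the dependence on $N$ in \eqref{eq:rate} can be improved only in the power of the logarithm. We also show that order $N$ observations can be necessary if witnesses have logarithmic size, or if one uses only products of one-observation e-values.

The closest earlier work is in distribution testing; we quote its rates for fixed $\eps$. On a line, monotonicity and unimodality take $\Theta(\sqrt N)$ observations \citep{BKR,ADK}. General partial orders were introduced by \citet{BFRV}. For these, \citet{AGPRY} prove the lower bound just mentioned, an upper bound of $O(N/\log N)$ for bipartite orders of bounded degree, and a linear upper bound in general. \citet{RV} obtain $O(N/\log N)$ on the Boolean cube. The two general routes to sublinear tests in this literature require either that the null be invariant under relabelling \citep{VV}, or that its members be learnable from $o(N)$ observations. Neither holds for general nulls with small witnesses. When individual values are observed exactly, or only the support matters, a birthday argument finds a violated witness \citep{FLNRRS,Fei}. That argument is unavailable when the probabilities themselves are constrained.

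Our method is to let the data choose a sparse family of witnesses. We run the sunflower branching from the sparsification lemma of \citet{IPZ}, a relative of the container method \citep{KW,BMS,ST}. That lemma follows every branch. We follow one, chosen by noisy estimates, and show that it retains many violated witnesses. Reuse of the data is controlled by counting transcripts, as in adaptive data analysis \citep{DFHPRR}. Sunflower-like structures and containers have been used in property testing with exact queries by \citet{FLV} and \citet{BS}. Our estimates come from polynomial approximation, a technique developed by \citet{LNS} and \citet{WY}, among others.

\paragraph{Notations.}
The domain is $\{1,2,\dots\}$, and a finite domain is padded with unconstrained points. The mass function of $Q$ is $f_Q$. A \emph{Poisson sample of size $n$} consists of $\Poi(n)$ observations, so that its counts $X_u\sim\Poi(nf_Q(u))$ are independent. The \emph{degree} of a family of sets is the largest number of members through one element. Constants $C_r,c_r>0$ depend only on $r$ and may change between appearances. Throughout, $r\ge2$.

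\paragraph{Paper organization.}
Section~\ref{sec:witness} defines witness size. Section~\ref{sec:sparse} develops the selection procedure. We apply it to testing in Section~\ref{sec:test} and to estimation in Section~\ref{sec:estimate}. Section~\ref{sec:misc} discusses lower bounds. Two approximation lemmas are proved in Appendix~\ref{sec:pf}.

\section{Shape constraints and their witnesses}\label{sec:witness}

A \emph{shape constraint} is a nonempty set $\cL$ of nonnegative functions on the domain. Its null hypothesis is $\cP=\{P:f_P\in\cL\}$. We measure departures from it on the first $N$ points by
\begin{equation}
d_N(Q)=\inf_{f\in\cL}\ \sum_{u\le N}|f_Q(u)-f(u)| .
\end{equation}
If $\cL$ is a nonzero cone on $N$ points and $Q$ is supported on them, normalizing $f$ shows that $d_N(Q)$ is within a factor of two of the $\ell_1$ distance from $Q$ to $\cP$.

\begin{definition}[Witness size]
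A \emph{bound} is a statement ``$f(u)\le t$'' or ``$f(u)\ge t$''. A \emph{witness} is a finite set of bounds that no $f\in\cL$ satisfies. We say that $\cL$ has \emph{witness size $r$} if every witness contains a witness with at most $r$ bounds.
\end{definition}

This asks more than that $\cL$ be defined by constraints on $r$ points each, since a contradiction may need a long chain of such constraints. It holds for many familiar shapes.

\begin{proposition}\label{prop:examples}
The following constraints have the stated witness sizes.
\begin{enumerate}
\item[(i)] Monotonicity on a partial order, meaning $f(u)\ge f(v)$ whenever $u\preceq v$: size $2$.
\item[(ii)] Unimodality with unknown mode on a tree, meaning that all superlevel sets are connected: size $3$.
\item[(iii)] Being the restriction of a quasi-concave function to a given countable subset of $\mathbb R^d$: size $d+2$. The same holds for log-concave functions.
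\item[(iv)] The set $\{u:f(u)>t\}$ contains no edge of a given $r$-uniform hypergraph, for a given $t\ge0$: size $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write a witness as $a\le f\le b$, where $a\ge0$ has finite support and $b$ may be infinite. In (i)--(iii), $\cL$ has a least element $f^*\ge a$. The value $f^*(u)$ is the maximum of, respectively,
\begin{itemize}
\item $a(v)$ over $v\succeq u$;
\item $a(v)\wedge a(v')$ over paths from $v$ to $v'$ through $u$;
\item $\min_i a(v_i)$, or $\prod_i a(v_i)^{p_i}$, over convex combinations $u=\sum_ip_iv_i$.
\end{itemize}
In the last case $d+1$ points suffice, by Carath\'eodory's theorem or by taking a basic optimal solution of the linear program in $p$. Since the bounds form a witness, $f^*(u)>b(u)$ for some $u$. This upper bound and the lower bounds that determine $f^*(u)$ form a witness.

In (iv), either $a(u)>b(u)$ for some $u$, or $a\notin\cL$. In the second case the lower bounds on one edge form a witness.
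\end{proof}

The monotone and $\theta$-unimodal classes of \citet{WR} are instances of (i). Their class of unimodal distributions with unrestricted mode is an instance of (ii).

\section{Selecting a sparse family of witnesses from noisy data}\label{sec:sparse}

In this section $V$ is an ordered set of $m$ vertices, and $\cH$ is a known family of nonempty subsets of $V$, each of size at most $r$. For $w\in[0,1]^V$ and $S\subseteq V$ we write $w(S)=\prod_{v\in S}w_v$. In the application the vertices are bounds, $\cH$ is a family of witnesses, and $w_v$ is a smoothed indicator that the unknown distribution satisfies the bound $v$.

\subsection{Sketches}

We can see $w$ only through estimates whose noise is much larger than one.

\begin{definition}[Sketch]
Let $B\ge1$. A \emph{$B$-sketch} is a random vector $Z\in[-B,B]^V$ with mean $z\in[0,1]^V$ that is a function of at most $m$ independent random variables, and such that changing one of these variables moves $Z$ by at most $B$ in $\ell_1$.
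\end{definition}

A sketch always comes in $r$ independent copies $Z^{(1)},\dots,Z^{(r)}$. For $S=\{v_1<\dots<v_k\}$ with $k\le r$, put $\widehat Z(S)=\prod_{i\le k}Z^{(i)}_{v_i}$. Then $\Exp\widehat Z(S)=z(S)$.

\begin{lemma}\label{lem:dev}
Let $(b_S)$ be real numbers indexed by the nonempty sets of size at most $r$, with $\sum_{S\ni v}|b_S|\le L$ for all $v$. For every $w\in[0,1]^V$ and $s>0$,
\begin{gather}
\sum_S|b_S|\,|z(S)-w(S)|\le L\|z-w\|_1,\label{eq:bias}\\
\Pr\Big(\sum_Sb_S\big(\widehat Z(S)-z(S)\big)>sm\Big)\le\exp\Big(-\frac{2s^2m}{rL^2B^{2r}}\Big).\label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from $|z(S)-w(S)|\le\sum_{v\in S}|z_v-w_v|$. The sum in \eqref{eq:tail} depends on at most $rm$ independent variables, each of which can change it by at most $LB^r$. The bounded differences inequality \citep{McD} gives the second bound.
\end{proof}

\subsection{The selection procedure}

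A \emph{sunflower} is a family of sets $Y\cup P_1,\dots,Y\cup P_\Delta$ in which the \emph{core} $Y$ and the nonempty \emph{petals} $P_1,\dots,P_\Delta$ are pairwise disjoint. By the lemma of \citet{ER}, any family of more than $k!(\Delta-1)^k$ sets of size $k$ contains a sunflower with $\Delta$ petals.

The idea is as follows. If $\sum_iw(P_i)\ge1$, replacing a sunflower by its core does not increase the total weight of the family. If this sum is a small fraction of $\Delta$, replacing the sunflower by its petals adds little weight per petal. When $\Delta$ is large, a sketch can usually pick a safe option.

The procedure takes integers $\beta_1\ge4r$ and $B_2,\dots,B_r\ge1$, and sets
\begin{equation}\label{eq:param}
\Delta_c=\beta_{c-1}^{34}B_c^{4r},\qquad\beta_c=\Delta_c^{2r}\qquad(c\ge2).
\end{equation}
For each \emph{level} $c=2,\dots,r$ it receives a $B_c$-sketch $Z^c$ with mean $z^c$. The sketches of different levels are independent.

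The procedure maintains a working family $\cF$, an output family $\cH'$, and loads $\ell_2(v),\dots,\ell_{r+1}(v)$ at each vertex. The families start empty and the loads start at zero. To \emph{add} a set means to put it in $\cF$ and delete the members of $\cF$ that strictly contain it. The procedure repeatedly applies the first applicable rule below, breaking ties in a fixed order. It stops when no rule applies.
\begin{enumerate}
\item[(a)] If $\{v\}\notin\cF$ and $\ell_c(v)>\beta_{c-1}^3$ for some $v$ and $c$, add $\{v\}$.
\item[(b)] If, for some $c\ge2$, $\cF$ contains a sunflower of $\Delta_c$ sets of size $c$ with nonempty core, take one with the smallest $c$. Compute $\widehat\Sigma=\sum_i\widehat Z^c(P_i)$.
\begin{itemize}
\item \emph{Core step.} If $\widehat\Sigma\ge\Delta_c/\beta_{c-1}^2$, add the core. Increase $\ell_c$ by $1/\Delta_c$ at each vertex of the petals.
\item \emph{Petal step.} Otherwise add all the petals. Increase $\ell_c$ by $1$ at each of their vertices.
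\end{itemize}
\item[(c)] If some $e\in\cH$ contains no member of $\cF$, add $e$ and put it in $\cH'$. Increase $\ell_{r+1}$ by $1$ at each vertex of $e$.
\end{enumerate}

\begin{lemma}\label{lem:count}
The following hold however the choices between core and petal steps are made.
\begin{enumerate}
\item[(i)] The procedure stops, and then every $e\in\cH$ contains a member of $\cF$.
\item[(ii)] For $1\le c\le r$, at most $\beta_cm$ sets of size at most $c$ are ever added. Hence level $c\ge2$ has at most $\beta_{c-1}m$ steps, of which at most $\beta_{c-1}m/\Delta_c$ are petal steps.
\item[(iii)] Always $\ell_c(v)\le2\beta_{c-1}^3$. In particular $\cH'$ has degree at most $2\beta_r^3$.
\item[(iv)] Rule (a) is applied at most $rm/\beta_1$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By induction, no member of $\cF$ contains another, and a set being added contains no current member. For rule (b) this is because the core and the petals are proper subsets of members, and the petals are disjoint. Once added, a set contains a member of $\cF$ at all later times. So no set is added twice, and the procedure stops. At that point rule (c) does not apply.

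(ii) A set of size $c\ge2$ is added only by rule (c), or by rule (b) at a level above $c$. Just before such a step, $\cF$ has no sunflower of level $c$. Apply the Erd\H os--Rado lemma to the members of size $c$ through a vertex $v$, with $v$ removed. There are at most $(c-1)!(\Delta_c-1)^{c-1}$ of them, and the step adds at most one more. So the members of size $c$ always have degree at most $D_c=\Delta_c^{2r-2}$.

Let $A_c$ count the sets of size at most $c$ that are ever added. Then $A_1\le m$. At most $D_cm$ sets of size $c$ survive to the end. Every other added set of size $c$ is deleted when a smaller set is added, and one such addition deletes at most $D_c$ of them. By induction,
\[
A_c\le A_{c-1}+D_c(m+A_{c-1})\le3D_c\beta_{c-1}m\le\beta_cm .
\]
A core step of level $c$ adds one set of size below $c$, and a petal step adds $\Delta_c$ such sets. This bounds the numbers of steps.

(iii) A step increases a load by at most one. Once a load of $v$ exceeds its cap, $\{v\}$ is in $\cF$ before the next use of (b) or (c), and it stays there. After that $v$ takes part in neither rule.

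(iv) Each step increases $\sum_v\ell_c(v)$ by at most $r$ times the number of sets of size below $c$ that it adds. So this sum is at most $r\beta_{c-1}m$. At most $rm/\beta_{c-1}^2\le m/\beta_1$ vertices exceed the cap for $\ell_c$, and there are $r$ loads.
\end{proof}

\subsection{The selected family retains the violations}

\begin{theorem}[Sparsification from noisy data]\label{thm:sparse}
With probability at least $1-re^{-m/\beta_r}$, the following holds simultaneously for all $w^2\le\dots\le w^r$ in $[0,1]^V$ that satisfy
\begin{equation}\label{eq:close}
\|w^c-z^c\|_1\le m/\beta_{c-1}^7\qquad(c=2,\dots,r).
\end{equation}
There is a set of at most
\begin{equation}\label{eq:cover}
\sum_{e\in\cH'}w^r(e)+\frac{4rm}{\beta_1}
\end{equation}
vertices that meets every $e\in\cH$ with $w^2(e)=1$.
\end{theorem}

The order of the parameters matters. The accuracy required at level $c$ depends only on lower levels. The noise $B_c$ needed to reach that accuracy is then absorbed by the choice of $\Delta_c$.

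\begin{proof}
Put $w^1=w^2$ and consider the potential $\Phi=\sum_{Y\in\cF}w^{|Y|}(Y)$. At the end, every $e\in\cH$ with $w^2(e)=1$ contains a member of $\cF$ that contributes $1$ to $\Phi$. Choose one vertex from each such member. It remains to bound the final value of $\Phi$ by \eqref{eq:cover}.

Rule (c) contributes at most $\sum_{e\in\cH'}w^r(e)$, and rule (a) at most $rm/\beta_1$. We show that each level of rule (b) contributes at most $3m/\beta_1$.

\emph{Increments at one level.} Fix $c$. Write $\beta=\beta_{c-1}$, $\Delta=\Delta_c$, $B=B_c$ and $\theta=\Delta/\beta^2\ge4$. For a step of level $c$, let
\[
\Sigma=\sum_iw^c(P_i),\qquad\bar\Sigma=\sum_iz^c(P_i).
\]
The core and the petals have size below $c$, and $w^{c'}\le w^c$ for $c'<c$. A petal step has $\widehat\Sigma<\theta$, so it increases $\Phi$ by at most
\begin{equation}\label{eq:petal}
\Sigma\le\theta-(\widehat\Sigma-\bar\Sigma)+|\Sigma-\bar\Sigma| .
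\end{equation}
A core step deletes the whole sunflower and has $\widehat\Sigma\ge\theta$. It increases $\Phi$ by at most
\begin{equation}\label{eq:core}
w^c(Y)(1-\Sigma)\le\id_{\{\Sigma<1\}}\le\frac2\theta\,\id_{\{\bar\Sigma\le\theta/2\}}(\widehat\Sigma-\bar\Sigma)+\frac4\theta\,|\Sigma-\bar\Sigma| .
\end{equation}
Indeed, both terms on the right are nonnegative. The first is at least one if $\bar\Sigma\le\theta/2$. The second is at least one if $\bar\Sigma>\theta/2$ and $\Sigma<1$.

Sum \eqref{eq:petal} and \eqref{eq:core} over the steps of level $c$. The terms $\theta$ total at most $\theta\beta m/\Delta=m/\beta$. The coefficients of $\widehat\Sigma-\bar\Sigma$ and $|\Sigma-\bar\Sigma|$ are, in absolute value, at most $4\beta^2$ times the load increment of the step. By Lemma~\ref{lem:count}(iii), for either kind of term, the absolute coefficients of the petals through one vertex total at most $8\beta^5\le\beta^6$. So the terms $|\Sigma-\bar\Sigma|$ total at most $m/\beta$, by \eqref{eq:bias} and \eqref{eq:close}. What remains is
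\[
R=\sum_{\text{core steps}}\frac2\theta\,\id_{\{\bar\Sigma\le\theta/2\}}(\widehat\Sigma-\bar\Sigma)-\sum_{\text{petal steps}}(\widehat\Sigma-\bar\Sigma),
\]
which does not involve $w$.

\emph{Counting transcripts.} The sunflowers in $R$ depend on $Z^c$, so \eqref{eq:tail} does not apply directly. Condition on the sketches of all other levels. For $\sigma\in\{0,1\}^{\beta m}$, consider the modified run in which the $i$th step of level $c$ is a petal step exactly when $\sigma_i=1$. This run does not look at $Z^c$. Let $R_\sigma$ be the expression $R$ formed from its steps.

Lemma~\ref{lem:count} holds for the modified run. So \eqref{eq:tail}, with $L=\beta^6$, gives
\[
\Pr(R_\sigma>m/\beta)\le\exp\Big(-\frac{2m}{r\beta^{14}B^{2r}}\Big)\le\exp\Big(-\frac{8m}{\beta^{15}B^{2r}}\Big).
\]
By Lemma~\ref{lem:count}(ii), the actual run equals the modified run for some $\sigma$ with at most $\beta m/\Delta$ ones. The number of such strings is at most
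\[
(e\Delta)^{\beta m/\Delta}\le\exp\Big(\frac{2\beta m}{\sqrt\Delta}\Big)=\exp\Big(\frac{2m}{\beta^{16}B^{2r}}\Big).
\]
Hence $\Pr(R>m/\beta)\le\exp(-m\beta^{-15}B^{-2r})\le e^{-m/\beta_r}$. A union bound over the levels completes the proof.
\end{proof}

\section{Sublinear tests and power-one e-processes}\label{sec:test}

\subsection{A test for every constraint with small witnesses}

The next lemma turns Poisson counts into sketches. It applies even when the expected count is far below one. We prove it in Appendix~\ref{sec:pf-threshold}.

\begin{lemma}[Smoothed thresholds]\label{lem:threshold}
Let $s>0$, $\eta\in(0,1]$ and $k\in\{1,2,\dots\}$. There is a function $g$ on the nonnegative integers with
\[
\log\|g\|_\infty\le\frac{Ck^2}{\eta^2(s\wedge1)},
\]
where $C$ is an absolute constant, such that $G(x)=\Exp g(\Poi(x))$ satisfies
\[
0\le G\le1\text{ on }[0,\infty),\qquad G\le2^{-k}\text{ on }[0,s],\qquad G\ge1-2^{-k}\text{ on }[(1+\eta)s,\infty).
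\]
\end{lemma}

\begin{theorem}[Sublinear test]\label{thm:test}
Let $\cL$ have witness size $r$. For all $N\ge2$ and $\eps\in(0,1]$ there is a nonrandomized test on
\[
n(N,\eps)=\bigg\lceil\frac{C_rN}{\eps^4(\log N)^{2^{-r}}}\bigg\rceil
\]
observations that rejects with probability at most $N^{-2}$ under every $P\in\cP$, and with probability at least $1-N^{-2}$ under every $Q$ with $d_N(Q)>\eps$.
\end{theorem}

\begin{proof}
Let $q$ be the true mass function and $A=(\log N)^{2^{-r}}$. With $O(N/\eps^2)$ observations, the empirical distribution $\widehat Q$ is within $\eps/2$ of $q$ in $\ell_1$ on the first $N$ points, with probability at least $1-N^{-2}$. One can then reject when $d_N(\widehat Q)>\eps/2$. This proves the theorem if $\eps^2A\le1$, or if $N$ is bounded in terms of $r$. So assume that $\eps^2A>1$ and that $N$ is large in terms of $r$.

Put $n=N/(\eps^3A)$ and $\eta=\eps/(32r)$. We use $r^2+1$ independent Poisson samples of size $n$.

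\emph{Step 1: the witnesses.} Let $X_u$ be the counts of the first sample. The inequalities
\begin{equation}\label{eq:box}
\big|\sqrt{nf(u)}-\sqrt{X_u}\big|\le\log N\qquad(u\le N)
\end{equation}
form a set of bounds on $f$, which we call the \emph{box}. The Poisson Chernoff exponent $y\log(y/x)-y+x$ is at least $(\sqrt y-\sqrt x)^2$. So $q$ satisfies the box with probability at least $1-2Ne^{-\log^2N}$. Condition on a first sample for which it does.

If the box is a witness, then $q\notin\cL$, and we reject. Otherwise let $V$ consist of the bounds ``$f(u)\ge t$'' and ``$f(u)\le t$'', where $u\le N$ and $t$ is one of the numbers $(\eta/N)(1+\eta)^j\le4$, $j\ge0$. Then $N\le m\le N\log^2N$. Let $\cH$ consist of the nonempty sets of at most $r$ elements of $V$ whose union with the box is a witness.

\emph{Step 2: the sketches.} Set $\beta_1=\lceil\log^7N\rceil$. For $c=2,\dots,r+1$ in turn we define $Z^c$, $w^c$ and $B_c$, and then $\beta_c$ by \eqref{eq:param}. Each level uses $r$ fresh samples, one for each copy of its sketch.

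Let $k=\lceil7\log_2\beta_{c-1}\rceil$. To each $v\in V$ attach a transition interval for $q(u)$, namely
\begin{align*}
&\big(t(1+\eta)^{r+1-c},\ t(1+\eta)^{r+2-c}\big)&&\text{if $v$ is ``$f(u)\ge t$''},\\
&\big(t(1+\eta)^{c-r-2},\ t(1+\eta)^{c-r-1}\big)&&\text{if $v$ is ``$f(u)\le t$''}.
\end{align*}
Take $g$ from Lemma~\ref{lem:threshold}, with $s$ equal to $n$ times the left endpoint. Let $Z^c_v$ be $g$ in the first case and $1-g$ in the second, evaluated at the count of $u$. Put $w^c_v=\Exp Z^c_v$ if $q(u)$ lies in the transition interval. Otherwise let $w^c_v$ be $\Exp Z^c_v$ rounded to $0$ or $1$.

Then $|w^c_v-z^c_v|\le\beta_{c-1}^{-7}$. The transition intervals of a bound are disjoint and move toward $t$ as $c$ grows. Consequently:
\begin{itemize}
\item $w^2\le\dots\le w^{r+1}$;
\item $w^{r+1}_v=0$ if $q$ violates the bound $v$;
\item $w^2_v=1$ if $q$ satisfies $v$ with a factor $(1+\eta)^r$ to spare.
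\end{itemize}

Every $s$ used is at least $n\eta/(2N)$, so $\eta^2(s\wedge1)\ge c_r/A$. Each count affects $m/N$ coordinates of $Z^c$. Thus $Z^c$ is a $B_c$-sketch with $\log B_c\le C_rA\log^2\beta_{c-1}$. For a large enough $C_r$, \eqref{eq:param} gives $C_rA\log\beta_c\le(C_rA\log\beta_{c-1})^2$. Therefore
\[
\log\beta_{r+1}\le\frac{(C_rA\log\beta_1)^{2^r}}{A}=O_r\bigg(\frac{(\log\log N)^{2^r}}{A}\bigg)\log N ,
\]
and $\beta_{r+1}\le\sqrt N$ for large $N$.

\emph{Step 3: the test.} Run the selection procedure with $Z^2,\dots,Z^r$ to obtain $\cH'$. Reject if
\[
T=\sum_{e\in\cH'}\widehat Z^{r+1}(e)>\frac{2m}{\beta_1}.
\]
The family $\cH'$ is independent of $Z^{r+1}$ and has degree at most $2\beta_r^3\le\beta_r^6$. By Lemma~\ref{lem:dev},
\begin{equation}\label{eq:T}
\Big|T-\sum_{e\in\cH'}w^{r+1}(e)\Big|\le\frac{2m}{\beta_1}
\end{equation}
with probability at least $1-2e^{-m/\beta_{r+1}}$. Assume that \eqref{eq:T} and the conclusion of Theorem~\ref{thm:sparse} hold. This excludes probability at most $(r+2)e^{-\sqrt N}$.

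\emph{Step 4: validity.} Let $q\in\cL$. Since $q$ satisfies the box, it violates a bound in every $e\in\cH$. So $w^{r+1}(e)=0$ for all $e\in\cH'$, and by \eqref{eq:T} the test does not reject.

\emph{Step 5: power.} Suppose that the test does not reject. We show that $d_N(Q)\le\eps$. By \eqref{eq:T}, $\sum_{e\in\cH'}w^r(e)\le4m/\beta_1$. Theorem~\ref{thm:sparse} gives a set $K\subseteq V$ with $|K|\le6rm/\beta_1$ that meets every $e\in\cH$ with $w^2(e)=1$.

Consider the box together with all $v\in V\setminus K$ such that $w^2_v=1$. If this were a witness, it would contain a witness with at most $r$ bounds. The box is not a witness, so some of these bounds would lie outside it. They would form an $e\in\cH$ with $w^2(e)=1$ that misses $K$, which is impossible. Hence some $f\in\cL$ satisfies all these bounds.

Let $U$ be the set of points mentioned in $K$, and let $h=(1+\eta)^{r+1}\le1+\eps/8$. For $u\le N$ outside $U$, the bounds satisfied by $f$ give
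\[
q(u)/h-2\eta/N\le f(u)\le hq(u)+\eta/N .
\]
These points contribute at most $\eps/8+2\eta\le\eps/4$ to $\sum_{u\le N}|f(u)-q(u)|$.

On $U$, the box gives $|\sqrt f-\sqrt q|\le\rho$, where $\rho=2\log N/\sqrt n$. By the Cauchy--Schwarz inequality, $U$ contributes at most $2\rho\sqrt{|U|}+\rho^2|U|$. Since $n\ge N/\log N$, we have $\rho^2|U|\le24r/\log^2N$. This contribution is $O_r(1/\log N)$, which is below $\eps/2$ because $\eps>A^{-1/2}$. Thus $d_N(Q)\le\eps$.

Finally, the Poisson samples need more than $2(r^2+1)n$ observations with probability at most $e^{-n}$. In that case we do not reject. For large $N$ the total error probability is below $N^{-2}/2$. To remove the randomization, reject when the conditional rejection probability given the observations is at least $1/2$. This at most doubles each error.
\end{proof}

\subsection{A power-one e-process that adapts to $N$ and $\eps$}

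In the sequential problem the statistician knows neither the size of the departure nor the part of the domain where it occurs. A mixture handles both.

\begin{theorem}[Power-one sequential test]\label{thm:eprocess}
Let $\cL$ have witness size $r$. There is an e-process $(M_n)$ for $\cP$ with the following property. If $d_N(Q)>\eps$ for some $N\ge2$ and $\eps\in(0,1]$, then $M_n$ grows exponentially $Q$-almost surely. Moreover, for every $\alpha\in(0,1)$, the time $\tau_\alpha=\inf\{n:M_n\ge1/\alpha\}$ satisfies
\begin{equation}\label{eq:time}
\Exp_Q\tau_\alpha\le\frac{C_rN}{\eps^4(\log N)^{2^{-r}}}\bigg(1+\frac{\log(1/(\alpha\eps))}{\log N}\bigg).
\end{equation}
If $\cL$ is closed under pointwise limits, $\tau_\alpha$ has power one against every $Q\notin\cP$.
\end{theorem}

\begin{proof}
For $i,j\ge1$ put $N_i=2^i$, and cut the stream into blocks of length $n(N_i,2^{-j})$. Apply Theorem~\ref{thm:test} to each block. Let $M^{ij}_n$ be the product of the factors $(1+N_i^2\id_{\{\text{reject}\}})/2$ over the blocks completed by time $n$.

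Under the null, $M^{ij}$ is a nonnegative supermartingale along the ends of the blocks. For a stopping time $\tau$, let $\tau'$ be the first block end at or after $\tau$. It is a stopping time for the block filtration. Each factor is at least $1/2$, so $M^{ij}_\tau\le2M^{ij}_{\tau'}$. Hence
\[
M_n=\frac12\sum_{i,j\ge1}2^{-i-j}M^{ij}_n
\]
is an e-process.

Choose $N_i\in[N,2N)$ and $2^{-j}\in[\eps/2,\eps]$. Then $d_{N_i}(Q)>2^{-j}$. Along the blocks, $\log M^{ij}$ is a random walk with bounded steps. Its steps are at most $2\log N_i$, and its drift is at least $\frac34\log N_i-\frac14\log2\ge\frac12\log N_i$. This gives exponential growth. The test has stopped once the walk reaches $\log(2^{i+j+1}/\alpha)$, so Wald's identity gives \eqref{eq:time}.

Finally, if $d_N(Q)=0$ for all $N$, then $f_Q$ is a pointwise limit of elements of $\cL$.
\end{proof}

\section{Estimating the distance to monotonicity}\label{sec:estimate}

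A rejection does not say how badly a shape constraint fails. We now estimate this for monotonicity. Fix a partial order on $N$ points and let $\cM$ be the cone in Proposition~\ref{prop:examples}(i). For $Q$ on these points, let
\[
D(Q)=\min\Big\{\|f-f_Q\|_1:f\in\cM,\ \sum_uf(u)=1\Big\}.
\]
This is twice the total variation distance from $Q$ to the monotone distributions. We handle the normalization with a multiplier $a\in[-1,1]$. For $x\in[0,\infty)^N$ define
\[
D_a(x)=\inf_{f\in\cM}\sum_u\big\{|f(u)-x_u|+a(f(u)-x_u)\big\}.
\]
The function $D_a$ is nonnegative, positively homogeneous, subadditive and $2$-Lipschitz in $\ell_1$.

\subsection{Sparse relaxations}

Let $s\in[0,\infty)^N$ be unknown, and put $x=s\wedge1$. Fix an integer $J\ge1$ and let $\delta=1/J$. The loss $\psi(t)=\sqrt{t^2+\delta^2}+at$ exceeds $|t|+at$ by at most $\delta$, and $\delta^2/3\le\psi''\le J$ on $[-1,1]$. For a multiset $G$ of pairs $u\prec v$, define
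\[
F_G(y)=\sum_u\psi(y_u-x_u)+\sum_{(u,v)\in G}\big((y_v-y_u)^+\big)^2,\qquad y\in[0,1]^N .
\]
Let $y^G$ be its minimizer and $F_G^*$ its minimum. Monotone vectors pay no penalty, and truncating one at $1$ does not increase its loss. Hence
\begin{equation}\label{eq:relax}
0\le F_G^*\le D_a(x)+\delta N\le3N .
\end{equation}

We encode violations by a graph. Its vertices are $(u,j,-)$ and $(u,j,+)$ for $0\le j\le J$, so $m=2(J+1)N$. The family $\cH$ consists of the pairs $\{(u,j,-),(v,j,+)\}$ with $u\prec v$. For $y\in[0,1]^N$ let
\[
w_{(u,j,-)}(y)=(j+1-Jy_u)^+\wedge1,\qquad w_{(v,j,+)}(y)=(Jy_v-j-2)^+\wedge1 .
\]
An edge of positive weight has $y_v-y_u>\delta$. Conversely, if $u\prec v$ and $y_v-y_u\ge4\delta$, the edge with $j=\lceil Jy_u\rceil$ has weight one. Also, $\|w(y)-w(y')\|_1\le2J\|y-y'\|_1$.

When $G$ has bounded degree, $y^G$ is close to a local function of $x$, and local functions can be sketched. Passing from a local algorithm to an estimator is an idea of \citet{PR}. We prove the version we need in Appendix~\ref{sec:pf-local}.

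\begin{lemma}\label{lem:local}
Fix $J$, $\lambda>0$, $\gamma>0$ and a degree bound $\Gamma$. There is a constant $B$, depending only on these, such that the following holds for every $G$ of degree at most $\Gamma$. From independent counts $X_u\sim\Poi(\lambda s_u)$ one can compute
\begin{enumerate}
\item[(i)] a $B$-sketch whose mean is within $\gamma m$ of $w(y^G)$ in $\ell_1$;
\item[(ii)] an estimator of $F_G^*$ with bias at most $\gamma N$ and variance at most $BN$.
\end{enumerate}
\end{lemma}

The main step is to find a $G$ of bounded degree for which \eqref{eq:relax} is nearly an equality.

\begin{proposition}\label{prop:light}
Fix $J$ and $\lambda>0$. From independent counts $X_u\sim\Poi(\lambda s_u)$ one can estimate $D_a(x)$ to within $13\delta N$, with probability tending to one as $N\to\infty$. The convergence is uniform in $s$, $a$ and the partial order.
\end{proposition}

\begin{proof}
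Take $r=2$ and $\beta_1=32J^2$, so that $8m/\beta_1\le\delta N$. Choose an integer $R$, depending only on $J$, such that
\begin{equation}\label{eq:rounds}
2J^2N\sqrt{18/R}\le m/(2\beta_1^7).
\end{equation}
Split the counts by thinning into $2R+1$ independent sets of equal rate.

Start from $G_0=\emptyset$ and write $y^t=y^{G_t}$. In round $t=0,\dots,R-1$, use two fresh sets of counts and Lemma~\ref{lem:local} to sketch $w(y^t)$, with $\gamma=1/(2\beta_1^7)$. Run the selection procedure to obtain $\cH'_t$. Form $G_{t+1}$ from $G_t$ by adding, for each edge of $\cH_t'$, $3J^3$ copies of the corresponding pair $(u,v)$.

By induction, all degrees and sketch parameters are bounded in terms of $J$ and $\lambda$. So the conclusion of Theorem~\ref{thm:sparse} holds in every round with probability tending to one. Assume that it does.

Strong convexity gives
\[
F^*_{G_{t+1}}\ge F_{G_t}(y^{t+1})\ge F^*_{G_t}+\frac{\delta^2}{6}\|y^{t+1}-y^t\|_2^2 .
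\]
By \eqref{eq:relax}, some round $t$ has $\|y^{t+1}-y^t\|_2^2\le18J^2N/R$. Put $y=y^{t+1}$. By \eqref{eq:rounds}, $w(y)$ is within $m/\beta_1^7$ of the mean of the sketch of that round. The vector $w(y)$ depends on this sketch, but Theorem~\ref{thm:sparse} holds for all such vectors simultaneously, so it applies.

Each edge of $\cH'_t$ with positive weight at $y$ contributes at least $3J^3\delta^2=3J$ to $F_{G_{t+1}}(y)\le3N$. So there are at most $\delta N$ such edges. Theorem~\ref{thm:sparse} now yields a set $U$ of at most $2\delta N$ points that meets every pair $u\prec v$ with $y_v-y_u\ge4\delta$.

Define $f(u)=\max\{y_v:v\succeq u,\ v\notin U\}$, with $\max\emptyset=0$. Then $f\in\cM$, and $y_u\le f(u)\le y_u+4\delta$ for $u\notin U$. So $\|f-y\|_1\le6\delta N$, and
\[
D_a(x)\le F^*_{G_{t+1}}+12\delta N\le F^*_{G_R}+12\delta N .
\]
Together with \eqref{eq:relax}, this gives $|F^*_{G_R}-D_a(x)|\le12\delta N$. Estimate $F^*_{G_R}$ from the last set of counts, using Lemma~\ref{lem:local}(ii) with $\gamma=\delta/2$ and Chebyshev's inequality.
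\end{proof}

\subsection{The estimator}

\begin{theorem}[Sublinear distance estimation]\label{thm:estimate}
For every $\eps>0$ there is an $N_0$ with the following property. For every partial order on $N\ge N_0$ points there is a randomized estimator $\widehat D$, using at most $\eps N$ observations, such that
\[
\Pr_Q\big(|\widehat D-D(Q)|>\eps\big)\le\eps\qquad\text{for every }Q .
\]
\end{theorem}

\begin{proof}
Let $q=f_Q$. For $t\ge0$, let $v(t)$ be the least value of $\|f-q\|_1$ over $f\in\cM$ of total mass $t$. The function $v$ is convex, and rescaling $f$ shows that it is $1$-Lipschitz. Since $D_a(q)=\inf_t\{v(t)+a(t-1)\}$, a subgradient of $v$ at $1$ gives
\[
D(Q)=v(1)=\max_{|a|\le1}D_a(q).
\]
The function $a\mapsto D_a(q)$ is concave with values in $[0,2]$. Its maximum over a grid of mesh $h$ that includes $\pm1$ is therefore within $2h$ of $D(Q)$. It suffices to estimate a single $D_a(q)$, with any fixed accuracy and confidence, from two Poisson samples of size $n=\lambda N$, for any fixed $\lambda>0$.

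For every $\theta>0$ we have
\begin{equation}\label{eq:split}
D_a(q)=D_a\big((q-\theta)^+\big)+D_a(q\wedge\theta).
\end{equation}
Subadditivity gives one inequality. For the other, split $f\in\cM$ into the monotone functions $(f-\theta)^+$ and $f\wedge\theta$. At each point, their differences from the two parts of $q$ never have opposite signs, so the losses add.

Let $\theta=M/N$ with $\lambda M\ge2$, and let $\widehat q_u=X_u/n$ in the first sample. We claim that
\[
\Exp\big|(\widehat q_u-\theta)^+-(q_u-\theta)^+\big|\le q_u\sqrt{2/(\lambda M)} .
\]
If $q_u\ge\theta/2$, the left side is at most $\sqrt{q_u/n}$. Otherwise it is at most $(2/\theta)\Exp(\widehat q_u-q_u)^2=2q_u/(\lambda M)$. The claim follows in both cases. So $D_a((\widehat q-\theta)^+)$ estimates the first term of \eqref{eq:split} with mean absolute error at most $2\sqrt{2/(\lambda M)}$. Fix $M$ large enough that Markov's inequality gives the required accuracy and confidence.

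The second term is $(M/N)D_a(s\wedge1)$ with $s=q/\theta$, and the second sample has counts $\Poi(\lambda Ms_u)$. Proposition~\ref{prop:light} estimates this term to within $13M/J$. Take $J$ large, and then $N$ large.
\end{proof}

In particular, $o(N)$ observations suffice to test $D(Q)\le\eps_1$ against $D(Q)\ge\eps_2$ on any partial order, for any fixed $\eps_1<\eps_2$.

\section{Further discussion: lower bounds}\label{sec:misc}

\subsection{The saving is at most logarithmic, and needs small witnesses}

\citet{AGPRY} prove the following for the order made of $N/2$ disjoint comparable pairs. For a small enough constant $\eps$, distinguishing monotone distributions from those at distance $\eps$, with both errors at most $1/3$, takes $\Omega(N/\log N)$ observations. So the exponent $2^{-r}$ in Theorem~\ref{thm:test} cannot be replaced by anything larger than $1$.

The saving can disappear when witnesses have logarithmic size. The argument uses the dual distance of a code, as is standard in property testing \citep{BHR}.

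\begin{proposition}
There is a constant $c>0$ such that, for infinitely many $N$, some constraint on $N$ points with witness size at most $4\log_2N$ cannot be tested against $d_N(Q)>1/20$ from $cN$ observations with both errors at most $1/3$.
\end{proposition}

\begin{proof}
For large even $k$, the Gilbert--Varshamov bound gives a binary linear code of length $k$ and dimension $k/2$ whose dual has distance greater than $k/10$. Any $k/10$ or fewer coordinates of a uniform codeword are independent fair bits.

Take $2^k$ blocks of $k$ pairs of points, so that $N=k2^{k+1}$. A bit string $\sigma$ selects one point from each pair. Let $Q_\sigma$ be uniform on the selected points. Let $\cL$ consist of those $f_{Q_\sigma}$ for which every block of $\sigma$ is a codeword. This set is a product over the blocks, so it has witness size $4k$.

A uniform block is within Hamming distance $k/20$ of the code with probability $o(1)$. So a uniform $\sigma$ has $d_N(Q_\sigma)>1/20$ with probability $1-o(1)$. Each observation reveals the bit of a uniformly chosen pair. With $cN$ observations, some block receives more than $k/10$ of them with probability at most $2^k(20ec)^{k/10}$, which is $o(1)$ for small $c$. Outside this event, the data have the same law whether $\sigma$ is uniform on all strings or on the null strings.
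\end{proof}

\subsection{One-observation e-values are not enough}

A one-observation e-value is a function $E\ge0$ with $\Exp_PE\le1$ for all $P\in\cP$. For monotonicity on the nonnegative integers, products of these are log-optimal against each fixed alternative \citep{WR}. They cannot give Theorem~\ref{thm:eprocess}, even for a convex null.

\begin{proposition}
Consider $N=2k+1$ points $o,u_1,v_1,\dots,u_k,v_k$ and the null $f(u_i)\ge f(v_i)$, $i\le k$. Let $M_n=\prod_{t\le n}E_t(\xi_t)$, where the $\xi_t$ are the observations and each $E_t$ is a one-observation e-value chosen from $\xi_1,\dots,\xi_{t-1}$. For every $\alpha\in(0,1)$, some $Q$ with $d_N(Q)>1/32$ has
\[
\Pr_Q\Big(\max_{n\le k/2}M_n\ge1/\alpha\Big)\le\frac{\alpha}{1-e^{-k/8}} .
\]
\end{proposition}

\begin{proof}
Draw independent fair bits $\sigma_i$. Let $Q$ give mass $3\sigma_i/(8k)$ to $u_i$, mass $1/(8k)$ to $v_i$, and the rest, which is at least $1/2$, to $o$.

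Changing $\sigma_i$ from $0$ to $1$ lowers only the mass of $o$. It multiplies the likelihood of any $n\le k/2$ observations by at least $(1-3/(4k))^n\ge1/2$. So the posterior probability of $\sigma_i=1$ stays at least $1/3$, and the predictive distribution of the next observation belongs to the null.

Under the mixture, $(M_n)_{n\le k/2}$ is therefore a supermartingale. By Ville's inequality it reaches $1/\alpha$ with probability at most $\alpha$. On the other hand, $d_N(Q)=|\{i:\sigma_i=0\}|/(8k)$, which exceeds $1/32$ with probability at least $1-e^{-k/8}$.
\end{proof}

\section{Summary}

We have shown that bounded witness size alone makes a shape constraint testable before most of its domain has been observed, both at a fixed sample size and with an e-process. The proof selects a sparse family of witnesses from noisy data. Iterating the selection estimates the distance to monotonicity on any partial order from $o(N)$ observations.

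The constants are large, and the results concern sample size rather than practical implementation. Two questions remain open. The best power of the logarithm for witness size $r$ is only located between $2^{-r}$ and $1$. Also, we do not know whether Theorem~\ref{thm:estimate} extends to all convex constraints of bounded witness size.

\appendix
\section{Omitted proofs}\label{sec:pf}

\subsection{Proof of Lemma~\ref{lem:threshold}}\label{sec:pf-threshold}

\begin{proof}
Let $K=\lceil462^2k^2/(\eta^2(s\wedge1))\rceil$ and $\zeta=(s\wedge1)/K$. Take $X\sim\Poi(x)$ balls and $K$ bins. Independently, each ball goes to any given bin with probability $\zeta/s$, and is discarded with the remaining probability. The indicators $I_1,\dots,I_K$ that the bins are nonempty are independent, with mean $y(x)=1-e^{-\zeta x/s}$.

Write $y(s)=\sin^2\phi_0$ and $y((1+\eta)s)=\sin^2\phi_1$, with $0<\phi_0<\phi_1<\pi/2$. Let $h=(\phi_1-\phi_0)/2$. Then
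\[
2h\ge\sin\phi_1-\sin\phi_0\ge\frac{e^{-2}\eta\zeta}{2\sqrt{2\zeta}}\ge\frac{\eta\sqrt\zeta}{21}.
\]
Put $b=\lceil10/h\rceil\le11/h$, and consider
\[
\kappa(\phi)=\Big(\frac{\sin b\phi}{b\sin\phi}\Big)^{2k}.
\]
This is an even trigonometric polynomial in $2\phi$ of degree at most $bk\le K$. It is at least $(5/6)^{2k}$ for $|\phi|\le1/b$, and at most $(\pi/(2b|\phi|))^{2k}$ for $0<|\phi|\le\pi/2$. So the fraction of its integral over $[-\pi/2,\pi/2]$ that lies outside $(-h,h)$ is at most $11(3\pi/50)^{2k}\le2^{-k}$.

Normalize $\kappa$ to have integral one over a period. Convolve it with the $\pi$-periodic indicator of $\{\sin^2\phi\ge\sin^2(\phi_0+h)\}$. The result equals $p(\sin^2\phi)$ for a polynomial $p(y)=\sum_{j\le K}p_jy^j$. This polynomial maps $[0,1]$ into $[0,1]$. It is at most $2^{-k}$ for $y\le y(s)$, and at least $1-2^{-k}$ for $y\ge y((1+\eta)s)$.

Bernstein's growth inequality states that a polynomial of degree $K$ bounded by one on $[-1,1]$ is bounded at a complex point $t$ by $\max_\pm|t\pm\sqrt{t^2-1}|^K$. With $t=2y-1$, this gives $|p(y)|\le7^K$ on the unit circle. Hence $\sum_j|p_j|\le(K+1)7^K\le14^K$. The function
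\[
g(X)=\Exp\Big[\sum_{j\le K}p_jI_1\cdots I_j\ \Big|\ X\Big]
\]
does not depend on $x$, is bounded by $14^K$, and has mean $p(y(x))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:pf-local}

\begin{proof}
In this proof, ``bounded'' means bounded in terms of $J$, $\lambda$, $\gamma$ and $\Gamma$.

\emph{Local functions can be estimated.} Let $\varphi:[0,1]^k\to[0,1]$ have bounded Lipschitz constant, with $k$ bounded. We claim that, for any prescribed accuracy, some bounded function of $k$ independent counts $\Poi(\lambda s_i)$ has mean in $[0,1]$ and within that accuracy of $\varphi(s_1\wedge1,\dots,s_k\wedge1)$, uniformly in $s$.

For $k=1$ take an integer $L$, and use
\[
\varphi(0)+\sum_{i=1}^L\big\{\varphi(i/L)-\varphi((i-1)/L)\big\}g_i .
\]
Here $g_i$ comes from Lemma~\ref{lem:threshold}, has its transition at $s\in((i-\frac12)/L,\,i/L)$, and has error at most $1/L$ elsewhere. The bias is at most $3/L$ times the Lipschitz constant.

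For general $k$, approximate $\varphi$ uniformly by its multilinear interpolant on a fine grid. This is a bounded linear combination of products of univariate Lipschitz functions. Estimate each factor as above, and multiply, using independence. Finally, if $g$ has bias at most $\gamma'$, then $(g+\gamma')/(1+2\gamma')$ has mean in $[0,1]$ and bias at most $2\gamma'$. This proves the claim.

\emph{The minimizer is nearly local.} On $[0,1]^N$, the function $F_G$ is $\mu$-strongly convex with $\mu=\delta^2/3$. Its gradient is $L'$-Lipschitz with $L'=J+4\Gamma$. Start from $y^{(0)}=0$ and let $y^{(T+1)}$ be $y^{(T)}-\nabla F_G(y^{(T)})/L'$, clipped coordinatewise to $[0,1]$. This map contracts Euclidean distances by the factor $1-\mu/L'$ and fixes $y^G$. Therefore
\[
\|y^{(T)}-y^G\|_1\le(1-\mu/L')^TN .
\]
The partial derivatives of $F_G$ are at most $2+2\Gamma$ in absolute value. So for a bounded $T$,
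\[
\|w(y^{(T)})-w(y^G)\|_1\le\gamma m/2,\qquad|F_G(y^{(T)})-F_G^*|\le\gamma N/2 .
\]

By induction on $T$, each $y^{(T)}_u$ is a known function of the values of $x$ within distance $T$ of $u$ in $G$, with bounded Lipschitz constant. It follows that each coordinate of $w(y^{(T)})$ is a boundedly Lipschitz function of boundedly many coordinates of $x$. The same is true of each of the at most $(\Gamma+1)N$ terms of $F_G(y^{(T)})$, which take values in $[0,3]$.

Apply the claim to each of these functions, after rescaling, with bias at most $\gamma/(2\Gamma+2)$. The resulting statistics are bounded. Each depends on boundedly many counts, and each count enters boundedly many of them. The statistics for $w(y^{(T)})$ thus form the sketch in (i). Those for $F_G(y^{(T)})$ sum to the estimator in (ii).
\end{proof}

\end{document}
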